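\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\ux{{\underline{x}}}
\def\uy{{\underline{y}}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cR{{\mathcal R}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\cY{{\mathcal Y}}
\def\bt{{\bf t}}
\def\1{{\bf 1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

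\begin{document}

\title[Selection of minimizers by the output metric]
{Selection of almost any global $\cL^2$ minimizer by the output metric in geometrically adapted gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Riemannian metric on the output layer of an overparametrized deep network determines a geometrically adapted, or natural, gradient flow on parameter space. For the Euclidean metric, T.~Chen proved that this flow decreases the $\cL^2$ cost at a uniform exponential rate as long as a rank condition holds. We show that the choice of metric can change the trained network almost arbitrarily without changing any loss curve. Consider a network of any depth with an activation such as tanh, softplus or GELU, with at least three outputs, and with at least as many neurons in the last hidden layer as there are samples. Take generic training inputs and arbitrary labels. From almost every initial point, almost every regular zero loss point compatible with the linear invariants of the first layer is the limit of the adapted flow for some smooth metric on the output layer. The metric is independent of time and is shared by all samples. The rank condition holds along the whole orbit, and the loss of each sample follows exactly the Euclidean exponential law. We also prove a version for narrow networks. The main step is to show that the horizontal directions which preserve all sample losses are bracket generating on the level sets of those losses, outside a set of codimension two.
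\\ \\
MSC classes: 53C17, 68T07, 93B05
\end{abstract}

\maketitle

\section{Introduction and Main Results}

An overparametrized Deep Learning (DL) network fits its training data on a manifold of large dimension, whose points can make very different predictions on new inputs. A convergence theorem for the cost therefore leaves open which network has been trained. This is the problem of implicit bias.

In \cite{chen}, T.~Chen starts from the fact that a gradient flow depends on a Riemannian metric, and places that metric in the output layer. For the Euclidean choice, the outputs move to the labels on straight lines at a uniform exponential rate, provided that the Jacobian $D$ of the network keeps full rank; see also \cite{chenewald}. Other output metrics give other natural gradient flows \cite{amari,ollivier}. All of them are tangent to the horizontal bundle $\cV=\ran(D^T)$, and \cite{chen} raises the question whether $\cV$ is integrable. This question has a direct bearing on implicit bias. For a model that is affine in its parameters, $\cV$ is constant, and every horizontal flow that reaches zero loss ends at the orthogonal projection of its initial point onto the zero loss set; compare \cite{glss,zmg}. The output metric then has no influence on the trained model.

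Our goal is to determine this influence for nonlinear networks of finite width. In Theorem \ref{thm-main}, we prove that it is essentially as large as possible: {\em a single metric on the output layer $\R^Q$ can select almost any zero loss network, while the loss of every training sample decays exactly as for the Euclidean metric}. The data, the cost and the initial point are left unchanged. In particular, the predictions on test inputs can be prescribed to any accuracy (Corollary \ref{cor-test}). Theorem \ref{thm-narrow} treats networks without a wide layer, using metrics on the space $\R^{QN}$ of all training outputs.

Non-integrability of $\cV$, or even bracket generation, would not suffice for these results. The curves supplied by Chow's theorem go up and down in cost, and are thus not gradient lines for any metric. We need the smaller bundle of horizontal directions that {\em preserve} the losses. In Theorem \ref{thm-bracket}, we prove that it is bracket generating on the level sets outside a set of codimension two, for every choice of labels. The proof occupies Sections \ref{sec-nondeg}--\ref{sec-bracket}. We construct the orbit in Section \ref{sec-curves}, and the metric in Section \ref{sec-metric}.

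The implicit bias of natural gradient descent has been studied in the kernel regime \cite{zmg}, for linear networks \cite{kmh}, and experimentally for shallow networks \cite{amw}. Lie brackets of gradient fields are used in \cite{lwla} to characterize mirror flows. Marcotte, Gribonval and Peyr\'e \cite{mgp} use them to count conservation laws, and Zhao, Luo and Zhang \cite{zlz} to find invariant manifolds; see \cite{tran,beyond,lost} for recent classifications. The latter works concern structures common to all data sets, so that the gradient fields of all inputs are available, and the loss is unconstrained. Training can also be steered by changing or reordering the data \cite{lzz,shum}. Closest to our last step is a lemma of Tao \cite{tao}, which realizes a horizontal arc with embedded output curve as a gradient line of a specially constructed loss. Here the cost is fixed, and we build the metric in the spirit of \cite{bcf}. The link between Lie brackets and path dependence of pseudoinverse flows is classical in robotics \cite{sy}.

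\subsection{Definition of the mathematical model}

We largely follow the notation of \cite{chen}. The training inputs are $u_1,\dots,u_N\in\R^M$. The labels $y_1,\dots,y_N\in\R^Q$ are arbitrary and may repeat, as class labels do. With $x_j^{(0)}=u_j$, the network is
\begin{equation}
\begin{split}
x_j^{(\ell)}&=\sigma(W_\ell x_j^{(\ell-1)}+b_\ell)\in\R^{M_\ell},\qquad \ell=1,\dots,L,\\
x_j[\theta]&=W_{L+1}x_j^{(L)}+b_{L+1}\in\R^Q ,
\end{split}
\end{equation}
where $\theta\in\R^K$ lists all weights and biases. We collect outputs and labels in $\ux[\theta],\uy\in\R^{QN}$, and write
\[
r=\ux-\uy,\qquad \cC=\frac1{2N}|r|^2,\qquad D=\partial_\theta\ux\in\R^{QN\times K}.
\]

We call $\sigma:\R\to\R$ {\em admissible} if it is real analytic and if, for polynomials $P_i$,
\begin{equation}\label{eq-adm}
P_0+P_1\sigma+P_2\sigma'\equiv0\quad\Longrightarrow\quad P_0=P_1=P_2=0 .
\end{equation}
The usual smooth activations are admissible. For tanh, the logistic function and SiLU, the functions $1,\sigma,\sigma'$ are polynomials of degrees $0,1,2$ in one function that is transcendental over $\R(t)$. For softplus $\log(1+e^t)$, continuation around $i\pi$ gives $P_1=0$, and $\sigma'$ is not rational. For GELU $t\Phi(t)$, with $\Phi$ the Gaussian distribution function, the relation reads $P_0+(tP_1+P_2)\Phi+tP_2\Phi'=0$; let $t\to-\infty$ and then $t\to+\infty$.

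The results of this section assume throughout that
\begin{equation}\label{eq-standing}
\sigma\text{ is admissible},\quad L\geq1,\quad M,N\geq4,\quad M_1,\dots,M_L\geq2,\quad Q\geq3 .
\end{equation}

\subsection{The adapted gradient flow for a general output metric}

Let
\[
\Omega=\{\theta\,|\,\rank D[\theta]=QN\},\qquad
\Sigma=\{\theta\in\Omega\,|\,\ux[\theta]=\uy\}.
\]
The set $\Sigma$ of regular zero loss points is a manifold of dimension $K-QN$, if nonempty. On $\Omega$, we have the Penrose inverse $\Pen[D]=D^T(DD^T)^{-1}$. A Riemannian metric $G$ on $\R^{QN}$ pulls back to a bundle metric on $\cV=\ran(D^T)$. The corresponding gradient flow of the cost is
\begin{equation}\label{eq-flow}
\partial_s\theta=-\Pen[D]\,G(\ux)^{-1}\nabla_\ux\cC,\qquad \theta(0)=\theta_0\in\Omega .
\end{equation}
Equivalently, $\nabla_\theta\cC$ is preconditioned by the pseudoinverse of $D^TGD$. Orbits are always understood to lie in $\Omega$. For $G=\1$, this is the flow of \cite{chen}, which satisfies $r(s)=e^{-s/N}r(0)$; we call its orbits {\em Euclidean}. A metric $g$ on the output layer $\R^Q$ induces
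\begin{equation}\label{eq-product}
G(\ux)=\diag\big(g(x_1),\dots,g(x_N)\big).
\end{equation}

One constraint holds for every metric. Let $A=(W_1,b_1)$ and $\tilde u_j=(u_j,1)\in\R^{M+1}$. Let $E\subseteq\R^K$ be the subspace on which the rows of $A$ lie in the span of the $\tilde u_j$. Since $\cV\subseteq E$, all orbits remain in $\theta_0+E$. For generic inputs with $N>M$, we have $E=\R^K$, and the constraint is void. We put
\[
\Sigma_0=\Sigma\cap(\theta_0+E).
\]
On this manifold, ``almost every'' refers to Riemannian volume.

\subsection{Selection of the minimizer}

The following is our main theorem.

\begin{theorem}\label{thm-main}
Assume $M_L\geq N$. For almost all training inputs, all labels, and almost every $\theta_0\in\R^K$, the following holds. For almost every $\theta_*\in\Sigma_0$, there is a smooth Riemannian metric $g$ on $\R^Q$ such that the orbit of \eqref{eq-flow}, \eqref{eq-product}
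\begin{enumerate}
\item exists for all $s\geq0$, with $\rank D[\theta(s)]=QN$;
\item satisfies, for all $s\geq0$ and $j=1,\dots,N$,
\[
|x_j[\theta(s)]-y_j|=e^{-s/N}\,|x_j[\theta_0]-y_j|\,;
\]
\item converges to $\theta_*$.
\end{enumerate}
The metric has $\det g=1$, and is Euclidean near the labels and outside a compact set.

If the Euclidean orbit of $\theta_0$ exists on $[0,s_0]$, one may require in addition that both orbits agree on $[0,s_0]$, and that $g$ is Euclidean outside the balls of radii $e^{-s_0/N}|x_j[\theta_0]-y_j|$ around the $y_j$.
\end{theorem}

Thus the exponential rate and the a priori stopping time of \cite{chen} place no restriction on the trained network, up to a null set. By the last assertion, this remains so however small the cost has already become.

\begin{corollary}\label{cor-test}
In the setting of Theorem \ref{thm-main}, let $N>M$ and $M_L\geq N+N'$. Prescribe arbitrary outputs at $N'$ distinct test inputs outside the training set, and let $\epsilon>0$. Then there is a metric on $\R^Q$ whose orbit satisfies {\rm(1)} and {\rm(2)}, and converges to a zero loss network with test outputs within $\epsilon$ of the prescribed ones.
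\end{corollary}

If the metric is allowed to couple the samples, no wide layer is needed.

\begin{theorem}\label{thm-narrow}
For almost all training inputs, all labels, and almost every $\theta_0\in\Omega$, the following holds. Assume that the Euclidean orbit of $\theta_0$ converges to a point $\theta_\infty\in\Sigma$, and let $\epsilon>0$. Then for almost every $\theta_*$ in the connected component of $\theta_\infty$ in $\Sigma_0$, there is a smooth metric $G$ on $\R^{QN}$, Euclidean for $|\ux-\uy|\geq\epsilon$, such that the orbit of \eqref{eq-flow} converges to $\theta_*$ and satisfies
\[
\cC[\ux[\theta(s)]]=e^{-2s/N}\,\cC[\ux[\theta_0]]\qquad\text{for all }s\geq0 .
\]
\end{theorem}

\begin{remark}
The metrics depend on the data, on $\theta_0$ and on $\theta_*$, and we give no bound on their condition numbers.

Some hypotheses on $Q$, on $\sigma$ and on the inputs are necessary. For $Q=1$, property (2) forces the Euclidean orbit; we leave $Q=2$ open. For $\sigma(t)=e^t$, all horizontal curves conserve $\frac12|W_2e_i|^2-(b_1)_i$. If the $\tilde u_j$ are pairwise orthogonal and $\sigma'>0$, they conserve
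\[
\frac12|W_2e_i|^2-\sum_j\frac1{|\tilde u_j|^2}\int_0^{(A\tilde u_j)_i}\frac{\sigma}{\sigma'}\,,
\]
a law of the type found in \cite{zgwyd}. ReLU networks have conservation laws as well \cite{mgp}, and are not covered.
\end{remark}

\subsection{Sub-Riemannian geometry at fixed losses}

We treat both theorems together by splitting $r$ into $k$ blocks $r_1,\dots,r_k$. For Theorem \ref{thm-main}, $k=N$ and $r_j=x_j-y_j$. For Theorem \ref{thm-narrow}, $k=1$ and $r_1=r$. Let
\[
\rho=\big(\tfrac12|r_1|^2,\dots,\tfrac12|r_k|^2\big),\qquad
\Omega^*=\{\theta\in\Omega\,|\,r_i[\theta]\neq0\text{ for all }i\}.
\]
On $\Omega^*$, the bundle $\cW=\cV\cap\ker d\rho$ has rank $QN-k$. It is spanned by the fields
\begin{equation}\label{eq-YJ}
Y_J=\Pen[D]\,Jr,\qquad J=\diag(J_1,\dots,J_k),\quad J_i^T=-J_i ,
\end{equation}
which rotate the residuals. We write $\Lie_\theta$ for the span at $\theta$ of a family of vector fields and all their iterated brackets.

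\begin{theorem}\label{thm-bracket}
Let $k=1$, or let $k=N\leq M_L$. For almost all training inputs and all labels, there is an analytic set $\cB\subset\R^K$ such that $\cB\cap\Omega^*$ has codimension at least two, and
\[
\Lie_\theta\cW=E\cap\ker d\rho[\theta]\qquad\text{for all }\theta\in\Omega^*\setminus\cB .
\]
\end{theorem}

In particular, $\cV$ is not integrable on $\Omega$ when $\Omega\neq\emptyset$ and $\dim E>QN$.

\section{Nondegeneracy of deep networks}\label{sec-nondeg}

\subsection{Conventions}

A property holds {\em generically} on a Euclidean space if it holds outside the zero set of a nonzero real analytic function; it then holds almost everywhere. By an analytic set we mean the common zero set of a family of real analytic functions. It is a countable union of analytic submanifolds, and dimensions of semianalytic sets can be counted fiberwise \cite{bm,dm}. Hypersurfaces are analytic, connected and possibly small; we shrink them freely. We will use two standard facts.

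\smallskip
\noindent{\bf(T)} The local flow of a member $V$ of a family of analytic vector fields preserves the spaces $\Lie_\theta$ of that family \cite{nagano}. Hence a covector annihilating $\Lie_\theta$ continues to do so when transported by $\dot p=-(\partial V)^Tp$. This follows by expanding the pullback of a field in powers of $\ad_V$, and holds equally for holomorphic fields.

\smallskip
\noindent{\bf(C)} If a hypersurface $S$ lies in a null set that is invariant under the local flow of $V$, then $V$ is tangent to $S$. Otherwise, the flow would sweep out an open set. If $V$ is constant, $S$ is thus locally a cylinder, and its unit normal is constant in the direction $V$.

\smallskip
In this section and the next, $\sigma$ is admissible, but we allow any $Q\geq1$ and any $M,M_1,\dots,M_L\geq2$. We split $\theta=(A,w)$, where $w$ lists the parameters of layers $2,\dots,L+1$, and write
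\[
x_j[\theta]=\phi(z_j;w),\qquad z_j=A\tilde u_j\in\R^{M_1}.
\]
The bundle $\cV$ is spanned by the fields
\begin{equation}\label{eq-X}
X_{jq}=\nabla_\theta x_j^q=\big(\nabla_z\phi^q(z_j;w)\,\tilde u_j^T,\ \nabla_w\phi^q(z_j;w)\big).
\end{equation}
Let $h(z;w)\in\R^{M_L+1}$ be the last hidden layer with a component $1$ appended. Let $h_j=h(z_j;w)$, and let $H$ be the matrix with columns $h_1,\dots,h_N$.

\subsection{The network along a line}

We call $(z,v,w)$ {\em rigid} if the identity
\begin{equation}\label{eq-rigid}
\partial_z\phi(z+tv;w)(p+tp')+\partial_w\phi(z+tv;w)\,p''=0\qquad\text{for all }t
\end{equation}
implies that $p$, $p'$ and $p''$ vanish. By analyticity, small $t$ suffice. Taking $p''$ in the output layer shows that for a rigid triple,
\begin{equation}\label{eq-hspan}
\text{the components of }t\mapsto h(z+tv;w)\text{ are linearly independent.}
\end{equation}
We say that $z$ {\em drives} $z'$ at $w$ if the Hessian $\nabla_z^2\phi^Q(z;w)$ is invertible and the triple $(z',\nabla_z\phi^Q(z;w),w)$ is rigid.

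Rigidity is an infinitesimal form of identifiability, a subject that goes back to \cite{fef,fuk} for sigmoidal networks. We give a direct proof of what we need.

\begin{lemma}\label{lem-neuron}
Let $U$ be a finite dimensional space of analytic functions on $\R$, and let $\zeta$ be analytic and nonconstant. There are $\alpha,\beta\in\R$ such that, for $z=\alpha\zeta+\beta$, the relation $f_0+f_1\sigma(z)+f_2\sigma'(z)\equiv0$ with $f_i\in U$ forces $f_0=f_1=f_2=0$.
\end{lemma}

\begin{proof}
Pick $t_0$ with $\zeta'(t_0)\neq0$, and a basis of $U$ of the form $F_i(t)=(t-t_0)^{n_i}(1+O(t-t_0))$ with distinct $n_i$. Let $z=(\zeta-\zeta(t_0))/(\epsilon\zeta'(t_0))$, and substitute $t=t_0+\epsilon\tau$. As $\epsilon\to0$, the products of $\epsilon^{-n_i}F_i$ with $1,\sigma(z),\sigma'(z)$ converge pointwise to $\tau^{n_i}$, $\tau^{n_i}\sigma(\tau)$, $\tau^{n_i}\sigma'(\tau)$. These limits are linearly independent by \eqref{eq-adm}. Independence is witnessed by the values at finitely many points, so it holds for small $\epsilon$.
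\end{proof}

\begin{lemma}\label{lem-rigid}
A generic triple $(z,v,w)$ is rigid. For generic $(z,z',w)$, $z$ drives $z'$ at $w$.
\end{lemma}

\begin{proof}
Rigidity is witnessed by a determinant of function values, so one rigid triple suffices. Let $z_\nu(t)$ be the argument of $\sigma$ in the hidden neuron $\nu$, along the line $z+tv$. We first arrange that all products
\begin{equation}\label{eq-products}
t^n\prod_\nu F_\nu,\qquad n\in\{0,1\},\quad F_\nu\in\{1,\sigma(z_\nu),\sigma'(z_\nu)\},
\end{equation}
are linearly independent. Treat the neurons one at a time, layer by layer, and apply Lemma \ref{lem-neuron} to the span $U$ of the products formed so far. In the first layer, use $\zeta=t$. In a later layer, use $\zeta=\sigma(z_\mu)$ for one neuron $\mu$ of the preceding layer; this function is nonconstant by the independence already obtained. Finally, perturb the parameters so that all weights are nonzero.

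Fix an output $q$. The derivative of $\phi^q$ in the bias of $\nu$ is a sum over the paths from $\nu$ to this output. Each path contributes a nonzero multiple of the product of the factors $\sigma'$ along it. The derivative in the weight from $\mu$ to $\nu$ has the extra factor $\sigma(z_\mu)$. For $\nu$ in the first layer, the coefficients of $p_\nu$ and $p'_\nu$ in \eqref{eq-rigid} are the bias derivative times $1$ and times $t$. The derivatives in row $q$ of the output layer are $1$ and the $\sigma(z_\mu)$ of layer $L$. All these functions are nonzero combinations of pairwise disjoint sets of products \eqref{eq-products}, and hence are independent. Since $q$ is arbitrary, the triple is rigid.

Next, write $\phi^Q=\psi(W_2\sigma(z)+b_2)$, and choose parameters with $\nabla\psi(b_2)\neq0$. If every column of $W_2$ equals $\epsilon\nabla\psi(b_2)$, then
\[
\nabla_z^2\phi^Q=\epsilon|\nabla\psi(b_2)|^2\diag(\sigma''(z))+O(\epsilon^2).
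\]
This is invertible for suitable $z$ and small $\epsilon\neq0$. The analytic map $(z,z',w)\mapsto(z',\nabla_z\phi^Q(z;w),w)$ is a local diffeomorphism at such points. It therefore pulls back generic conditions to generic conditions, and the second claim follows.
\end{proof}

\subsection{Rank of the last hidden layer}

\begin{lemma}\label{lem-H}
If the inputs are distinct and $M_L\geq N$, then $\{\theta\,|\,\rank H<N\}$ has codimension at least two. Its complement lies in $\Omega$.
\end{lemma}

\begin{proof}
Suppose that the $N$ vectors $x_j^{(\ell-1)}$ are distinct. A neuron of layer $\ell$ with parameters $(v,b)$ produces the row $(\sigma(v\cdot x_j^{(\ell-1)}+b))_j\in\R^N$. These rows span $\R^N$ as $(v,b)$ varies. Indeed, let $\lambda$ be orthogonal to all of them, and choose $v$ such that the $\tau_j=v\cdot x_j^{(\ell-1)}$ are distinct. Differentiating $\sum_j\lambda_j\sigma(t\tau_j+b)=0$ at $t=0$ gives $\sigma^{(n)}(b)\sum_j\lambda_j\tau_j^n=0$ for all $n$ and $b$. Since $\sigma$ is not a polynomial, $\lambda=0$. Hence, requiring the row to lie in a given proper subspace is a nontrivial analytic condition on $(v,b)$.

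Let $\rank H<N$. If two samples coincide in some layer $\ell<L$, take the first such layer. The rows of its $M_\ell\geq2$ neurons then lie in one of finitely many hyperplanes. Otherwise, list the constant row and then the $M_L$ rows of layer $L$. At least $M_L-(N-2)\geq2$ of them lie in the span of their predecessors, which is a proper subspace. In each of finitely many cases, two neurons thus satisfy a nontrivial analytic condition, given the neurons before them. This proves the bound on the codimension.

If $\rank H=N$, then $D$ is already surjective on the parameters of the output layer.
\end{proof}

\section{A solvable limit of the horizontal bundle}\label{sec-limit}

\subsection{Deformation of the Gram matrix}

A gradient step on sample $i$ moves $z_j$ in proportion to $\tilde u_j\cdot\tilde u_i$. We deform these numbers so that one sample stays at rest while it moves another along a straight line.

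Fix $A$ and a symmetric matrix $\Gamma\in\R^{M\times M}$. On the space with coordinates $\xi_1,\dots,\xi_N\in\R^{M_1}$ and $w$, define
\begin{equation}\label{eq-lift}
\begin{split}
z_j&=A\tilde u_j+\sum_{i}(1+u_j^T\Gamma u_i)\,\xi_i,\\
X_{jq}&=\nabla_z\phi^q(z_j;w)\cdot\partial_{\xi_j}+\nabla_w\phi^q(z_j;w)\cdot\partial_w .
\end{split}
\end{equation}
For $\Gamma=\1$, the affine surjection
\begin{equation}\label{eq-pi}
(\xi,w)\mapsto\Big(A+\sum_i\xi_i\tilde u_i^T,\ w\Big)
\end{equation}
onto $(A,0)+E$ carries these fields to \eqref{eq-X}, and likewise their brackets. If $\Gamma=B^TB$ is positive definite, then \eqref{eq-lift} is the system with $\Gamma=\1$ for the inputs $Bu_j$ and the weights $W_1B^{-1}$. Since \eqref{eq-lift} is analytic in $\Gamma$, we may test generic conditions at an indefinite $\Gamma$.

Let $N=2$, or let $N,M\geq4$. We choose
\begin{equation}\label{eq-choice}
\begin{gathered}
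u_j=e_j\quad(j\leq4),\qquad u_j=je_1\quad(j\geq5),\\
\Gamma=\epsilon^{-1}(e_1e_2^T+e_2e_1^T+e_3e_4^T+e_4e_3^T).
\end{gathered}
\end{equation}
For $N=2$, everything with an index above $2$ is omitted. Replace $\xi$ by $\epsilon\xi$ and $w$ by $w+\epsilon\eta$, where $w$ is now fixed and $\eta$ is the new coordinate. The fields $\epsilon X_{jq}$ extend analytically to $\epsilon=0$, where they become
\begin{equation}\label{eq-model}
\widehat X_{jq}=\nabla_z\phi^q(z_j;w)\cdot\partial_{\xi_j}+\nabla_w\phi^q(z_j;w)\cdot\partial_\eta .
\end{equation}
Here, with $z_j^0=A\tilde u_j$,
\begin{equation}\label{eq-modelz}
\begin{gathered}
z_1=z_1^0+\xi_2,\qquad z_2=z_2^0+\xi_1+\sum_{j\geq5}j\xi_j,\\
z_3=z_3^0+\xi_4,\qquad z_4=z_4^0+\xi_3,\qquad z_j=z_j^0+j\xi_2\quad(j\geq5).
\end{gathered}
\end{equation}
Any two of the $\tilde u_j$ are linearly independent. By Lemma \ref{lem-rigid}, we therefore have for generic $(A,w)$ that
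\begin{equation}\label{eq-drives}
z_1^0\text{ drives }z_2^0,\qquad z_3^0\text{ drives }z_4^0,\qquad z_2^0\text{ drives }z_j^0\quad(j\geq5).
\end{equation}

\begin{lemma}\label{lem-model}
Under \eqref{eq-drives}, the fields \eqref{eq-model} are bracket generating at $(\xi,\eta)=0$.
\end{lemma}

\begin{proof}
Let $p=(p_1,\dots,p_N,p_\eta)$ annihilate the Lie algebra at $0$. The flow of $\widehat X_{1Q}$ fixes $z_1$, and moves $z_2$ to $z_2^0+tv$ with $v=\nabla_z\phi^Q(z_1^0;w)$. The coefficients of this field depend only on $\xi_2$. The transport in (T) thus changes only $p_2$, to $p_2+tp'$, where
\[
p'=-\nabla_z\big(p_1\cdot\nabla_z\phi^Q+p_\eta\cdot\nabla_w\phi^Q\big)(z_1^0;w).
\]
The transported covector annihilates all $\widehat X_{2q}$, which is \eqref{eq-rigid} for the triple $(z_2^0,v,w)$. Hence $p_2$, $p_\eta$ and $p'$ vanish. Invertibility of the Hessian gives $p_1=0$. In the same way, $p_3=p_4=0$.

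Since $p_2=0$ and $p_\eta=0$, transport along $\widehat X_{2Q}$ leaves $p$ constant. This flow fixes $z_2$, and moves $z_j$ along a rigid line for each $j\geq5$. Pairing with $\widehat X_{jq}$ gives $p_j=0$.
\end{proof}

\begin{corollary}\label{cor-pair}
For generic $(u_1,u_2,\theta)$, the space $\Lie_\theta\{X_{1q},X_{2q}\,|\,q\leq Q\}$ contains all $w$-directions.
\end{corollary}

\begin{proof}
Take $N=2$. By Lemma \ref{lem-model} and continuity in $\epsilon$, some full determinant of brackets of \eqref{eq-lift} at $\xi=0$ is a nonzero analytic function of $(u_1,u_2,\Gamma,A,w)$. It is then nonzero at some point with $\Gamma$ positive definite, hence at some point with $\Gamma=\1$, hence generically for $\Gamma=\1$. Now apply \eqref{eq-pi}.
\end{proof}

\subsection{Invariant hypersurfaces}

\begin{lemma}\label{lem-hyper}
Let $N\geq3$. For almost all inputs, the following holds. If the unit normal $\nu$ of a hypersurface $S\subset\R^K$ satisfies $D\nu=0$ on $S$, then $\nu\perp E$ on $S$.
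\end{lemma}

\begin{proof}
We use induction on $L$, and write $\nu=(\nu^A,\nu^w)$. For almost all inputs, the $u_j$ are distinct, all $\tilde u_i\cdot\tilde u_j$ are nonzero, $\tilde u_1,\tilde u_2,\tilde u_3$ are independent, and the set $Z$ of those $\theta$ at which the conclusion of Corollary \ref{cor-pair} fails is null.

{\em Step 1: $\nu^w=0$.} Otherwise, shrink $S$ so that $\nu^w$ vanishes nowhere. All brackets of the $X_{jq}$ are tangent to $S$, so $S\subseteq Z$. The set $Z$ is invariant under the translations of $A$ that fix $z_1$ and $z_2$. By (C), these locally preserve $S$ and $\nu$. They move $z_3$ over an open set. Therefore $D\nu=0$ and analyticity give, at each point of $S$,
\begin{equation}\label{eq-allz}
\partial_z\phi(z;w)\,\nu^A\tilde u_3+\partial_w\phi(z;w)\,\nu^w=0\qquad\text{for all }z\in\R^{M_1}.
\end{equation}
Thus $w$ belongs to no rigid triple. By Lemma \ref{lem-rigid}, such $w$ form a null set. By (C) again, $\nu^A=0$, and $S$ is locally a cylinder over a hypersurface $S'$ in $w$-space.

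Now \eqref{eq-allz} says that $\nu^w$ annihilates the gradient fields of the network formed by layers $2,\dots,L+1$, for every input $\sigma(z)$. These inputs cover an open subset of $\R^{M_1}$. If $L=1$, this network is affine, and $\nu^w=0$ follows at once. If $L>1$, we apply the induction hypothesis to $S'$, with $M_1+1$ affinely independent inputs from that open set, chosen outside the exceptional null set. Again $\nu^w=0$, a contradiction.

{\em Step 2: $\nu^A\tilde u_j=0$ for all $j$.} By Step 1, $S$ is locally a cylinder in the $w$-directions. Hence $\partial_z\phi(z_j;w)\nu^A\tilde u_j=0$ on an open set of $w$, and so for all $w$. Choose $w$ so that only one path, starting at the neuron $i$ of the first layer, has nonzero weights, with biases such that $\sigma'\neq0$ at its later neurons. We obtain
\[
\sigma'\big((A\tilde u_j)_i\big)\,(\nu^A\tilde u_j)_i=0\qquad\text{on }S,\text{ for all }i,j.
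\]
Suppose that $(\nu^A\tilde u_j)_i\neq0$ on a piece of $S$. The zeros of $\sigma'$ are isolated, so $(A\tilde u_j)_i$ is constant there. Thus $\nu^A$ is a nonzero multiple of $e_i\tilde u_j^T$. For $j'\neq j$, it follows that $(\nu^A\tilde u_{j'})_i\neq0$, so $\nu^A$ is also a multiple of $e_i\tilde u_{j'}^T$. This contradicts $u_j\neq u_{j'}$.
\end{proof}

\section{Bracket generation at fixed losses}\label{sec-bracket}

We return to \eqref{eq-standing} and prove Theorem \ref{thm-bracket}. The idea is that the relevant brackets depend polynomially on two components of the output bias. At infinity in the projective closure of this plane, the labels disappear from the problem. If bracket generation holds on the entire complex line at infinity, then it can fail at only finitely many points of the plane.

\subsection{Generators with polynomial dependence}

Let $\varphi$ be an analytic map with values in $\C^k$. For any $k+1$ fields $X^0,\dots,X^k$ among the $X_{jq}$, form the vector field
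\begin{equation}\label{eq-cramer}
\det\begin{pmatrix}X^0&\cdots&X^k\\ X^0\varphi&\cdots&X^k\varphi\end{pmatrix},
\end{equation}
expanded along the first row. Let $\cY(\varphi)$ be the family of these fields. Near a point where the vectors $X_{jq}\varphi$ span $\C^k$, Cramer's rule shows that $\cY(\varphi)$ generates the module of all combinations of the $X_{jq}$ that annihilate $\varphi$. The space $\Lie_\theta$ depends only on this module. In particular, $\Lie_\theta\cY(\rho)=\Lie_\theta\cW$ on $\Omega^*$. For complex $\varphi$, we extend all fields holomorphically and take complex spans.

For $c\in\C^2$, define
\[
\varphi^c=\big(c_1x_j^1+c_2x_j^2\big)_{j=1}^N\quad\text{if }k=N,\qquad
\varphi^c=\sum_{j=1}^N\big(c_1x_j^1+c_2x_j^2\big)\quad\text{if }k=1 .
\]
The fields in $\cY(c_0\rho+\varphi^c)$ are homogeneous polynomials of degree $k$ in $(c_0,c_1,c_2)$.

\begin{lemma}\label{lem-resultant}
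Consider a family of homogeneous polynomials of positive degrees in $c\in\C^2$, whose coefficients are real analytic functions on a Euclidean space. If they have no common zero $c\neq0$ at one point of this space, then the same holds generically.
\end{lemma}

\begin{proof}
At the given point, pick a member $P_1\neq0$. It has finitely many zeros in $\C{\mathbb P}^1$. A suitable real linear combination $P_2$ of powers of members, all of one degree, vanishes at none of them. The resultant of $P_1$ and $P_2$ is an analytic function which is nonzero at the given point.
\end{proof}

We will apply this to the minors of a fixed size formed from iterated brackets of $\cY(\varphi^c)$.

\subsection{The line at infinity}

\begin{proposition}\label{prp-infinity}
Let $k=1$, or let $k=N\leq M_L$. For generic $(u_1,\dots,u_N,\theta)$,
\begin{equation}\label{eq-infinity}
\dim\Lie_\theta\cY(\varphi^c)\geq\dim E-k\qquad\text{for all }c\in\C^2\setminus\{0\}.
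\end{equation}
\end{proposition}

\begin{proof}
{\em Step 1: Reduction to the limit system.} Let $a_1,a_2\in\R^{M_L+1}$ be the first two rows of $(W_{L+1},b_{L+1})$, so that $x_j^q=a_q\cdot h_j$ for $q=1,2$. In this proof, $\phi$ and $w$ refer to the network with the remaining outputs $3,\dots,Q$. On the space of $(\xi,w,a_1,a_2)$, we use the fields \eqref{eq-lift} for $q\geq3$. For $q=1,2$, we use
\[
X_{jq}=\nabla_z(a_q\cdot h)(z_j;w)\cdot\partial_{\xi_j}+\nabla_w(a_q\cdot h)(z_j;w)\cdot\partial_w+\lambda\,h_j\cdot\partial_{a_q},
\]
with a further parameter $\lambda\in\R$. We define $\cY(\varphi^c)$ on this space by \eqref{eq-cramer}. Call $(u,\Gamma,\lambda,A,w,a_1,a_2)$ {\em good} if, at $\xi=0$, the Lie algebra of $\cY(\varphi^c)$ spans a space of codimension at most $k$ for every $c\neq0$.

It suffices to find one good point. Indeed, Lemma \ref{lem-resultant} then gives a good point with $\Gamma$ positive definite and $\lambda>0$. A linear change of inputs reduces $\Gamma$ to $\1$. The substitution $a_q'=\lambda^{-1/2}a_q$ reduces $\lambda$ to $1$, up to constant factors in $X_{j1}$, $X_{j2}$ and $\varphi^c$; such factors only rescale \eqref{eq-cramer}. By Lemma \ref{lem-resultant} again, generic points with $\Gamma=\1$ and $\lambda=1$ are good. Projecting by \eqref{eq-pi} yields \eqref{eq-infinity}.

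Make the choice \eqref{eq-choice} with $\lambda=\epsilon^{-2}$, and rescale $\xi$ and $w$ as before. The fields $\epsilon X_{jq}$ for $q\geq3$, the fields $\epsilon^2X_{jq}$ for $q=1,2$, and the map $\varphi^c$ all extend analytically to $\epsilon=0$. The limit fields are
\begin{equation}\label{eq-limitfields}
\widehat X_{jq}\quad(q\geq3),\qquad h_j\cdot\partial_{a_q}\quad(q=1,2),
\end{equation}
with $z_j$ as in \eqref{eq-modelz}. By continuity and compactness of $\C{\mathbb P}^1$, it suffices to prove the codimension bound for this limit system, at one point and for all $c\neq0$.

{\em Step 2: The base point.} Choose $(A,w)$ satisfying \eqref{eq-drives} and the following further generic conditions.

If $k=1$, we require $h_1\cdot\bar h\neq0$, where $\bar h=\sum_jh_j$. This holds for $W_1=0$, hence generically. The rows $a_1,a_2$ are arbitrary.

If $k=N$, we require $\rank H=N$, which is generic by Lemma \ref{lem-H}. Let $h_j^*$ be the basis of $\ran H$ dual to the $h_j$. We also require
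\begin{equation}\label{eq-24}
h_2^*\cdot h_4^*\neq0 .
\end{equation}
This means that the $(2,4)$ cofactor of $H^TH$ is nonzero. To see that it is generic, start with $\rank H=N$, and replace the fourth column of $W_1$ by the second. This replaces $h_4$ by $h_2$ and leaves the other $h_j$ unchanged. The cofactor becomes, up to sign, the Gram determinant of the $h_j$ with $j\neq4$, which is nonzero. Finally, choose $a_1,a_2$ such that $H^Ta_1$, $H^Ta_2$ and $(1,\dots,1)^T$ are linearly independent.

Fix $c\neq0$. Use coordinates $\beta=c_1a_1+c_2a_2$ and $\alpha$, where $\alpha$ is a second, independent combination of $a_1$ and $a_2$. Then $\varphi^c$ equals $(\beta\cdot h_j)_j$ if $k=N$, and $\beta\cdot\bar h$ if $k=1$. For $k=N$, our choices give
\begin{equation}\label{eq-nonconst}
H^T\beta\notin\C\,(1,\dots,1)^T .
\end{equation}
The fields $h_j\cdot\partial_\beta$ are combinations of \eqref{eq-limitfields}, and their derivatives of $\varphi^c$ span $\C^k$. Hence the module generated by $\cY(\varphi^c)$ contains all $h_j\cdot\partial_\alpha$, and for each $X=\widehat X_{jq}$ with $q\geq3$, it contains the lift
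\begin{equation}\label{eq-tilde}
\widetilde X=
\begin{dcases}
X-\sum_j(\beta\cdot Xh_j)\,h_j^*\cdot\partial_\beta,&k=N,\\
X-\frac{\beta\cdot X\bar h}{h_1\cdot\bar h}\,h_1\cdot\partial_\beta,&k=1.
\end{dcases}
\end{equation}
By Lemma \ref{lem-model}, the Lie algebra projects onto all $(\xi,\eta)$-directions. It remains to show that it contains all $\alpha$-directions, and a space of $\beta$-directions of codimension $k$.

We use $V=\widehat X_{1Q}$ and $V'=\widehat X_{3Q}$. By \eqref{eq-modelz}, these fields commute. Among the $z_j$, the field $V$ moves only $z_2$, and $V'$ moves only $z_4$, each along a rigid line. The brackets
\[
\ad_{\widetilde V}^n(h_2\cdot\partial_\alpha)=(V^nh_2)\cdot\partial_\alpha,\qquad n\geq0,
\]
span all $\alpha$-directions, by \eqref{eq-hspan}.

{\em Step 3: The $\beta$-directions for $k=1$.} The module contains the field
\[
Y=\Big(h_2-\frac{h_2\cdot\bar h}{h_1\cdot\bar h}\,h_1\Big)\cdot\partial_\beta .
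\]
Since $Vh_1=0$, induction gives $\ad_{\widetilde V}^nY=(V^nh_2+f_nh_1)\cdot\partial_\beta$ with scalar functions $f_n$. By \eqref{eq-hspan}, these vectors span a space of $\beta$-directions of codimension at most one.

{\em Step 4: The $\beta$-directions for $k=N$.} Let $\cF\subset\C^{M_L+1}$ be the orthogonal complement of $h_1,\dots,h_N$ for the bilinear dot product. The $h_j$ are real, so this product is nondegenerate on $\cF$. Let $\cF'\subseteq\cF$ consist of the values of the Lie algebra that have only a $\beta$-component. Suppose that $\cF'\neq\cF$, and pick $0\neq\gamma\in\cF$ orthogonal to $\cF'$.

The flow of $\widetilde V$ acts on $\beta$, and on variations of $\beta$, by the linear equation
\begin{equation}\label{eq-transport}
\dot\beta=-(\beta\cdot Vh_2)\,h_2^* .
\end{equation}
It preserves $\cF$. It also preserves the dot product on $\cF$, since $h_2^*\perp\cF$, and it preserves $\cF'$ by (T). We transport $\gamma$ by \eqref{eq-transport} as well, and analogously along $\widetilde V'$. Then $\gamma\in\cF$ remains nonzero and orthogonal to $\cF'$ under all short flows in real time.

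Put $b=\beta\cdot Vh_2$ and $b'=\beta\cdot V'h_4$. Since $[V,V']=0$, we have
\[
[\widetilde V,\widetilde V']=\big(\widetilde V'(b\,h_2^*)-\widetilde V(b'h_4^*)\big)\cdot\partial_\beta\ \in\cF' .
\]
We pair this with $\gamma$, using $h_i^*=\sum_j(h_i^*\cdot h_j^*)h_j$ and $\gamma\perp h_j$. After division by \eqref{eq-24}, we obtain
\begin{equation}\label{eq-curv}
b\,(\gamma\cdot V'h_4)=b'\,(\gamma\cdot Vh_2).
\end{equation}

Let $e$ be the last unit vector of $\R^{M_L+1}$, so that $e\cdot h_j=1$. By \eqref{eq-hspan}, a constant vector that is orthogonal to $Vh_2$ along a flow line of $V$ is a multiple of $e$. If $b$ vanished identically along a flow line of $\widetilde V$, then $\beta$ would be constant by \eqref{eq-transport}, and thus a multiple of $e$. This contradicts \eqref{eq-nonconst}, which both flows preserve. The same argument applies to $b'$ and $\widetilde V'$. After a short flow of $\widetilde V$, followed by a short flow of $\widetilde V'$, we may therefore assume $bb'\neq0$.

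Now follow $\widetilde V$. By \eqref{eq-curv}, there is an analytic function $\mu(t)$ such that $\zeta=\gamma-\mu\beta$ is orthogonal to both $Vh_2$ and $V'h_4$. From \eqref{eq-transport}, we get $\dot\zeta=-\dot\mu\beta$. The vector $V'h_4$ is constant along this flow. Differentiating $\zeta\cdot V'h_4=0$ thus gives $\dot\mu\,b'=0$. Hence $\mu$ and $\zeta$ are constant, and $\zeta=\zeta_0e$ for some $\zeta_0\in\C$. It follows that
\[
0=H^T\gamma=\mu\,H^T\beta+\zeta_0\,(1,\dots,1)^T .
\]
By \eqref{eq-nonconst}, $\mu=\zeta_0=0$. So $\gamma=0$, a contradiction. We conclude that $\cF'=\cF$, which has codimension $N$.
\end{proof}

\subsection{The exceptional set has codimension two}

\begin{proof}[Proof of Theorem \ref{thm-bracket}]
For almost all inputs, the conclusion of Lemma \ref{lem-hyper} holds, and the set $\cR$ of those $\theta$ at which \eqref{eq-infinity} fails is null. Neither condition involves the labels. For any labels, define the analytic set
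\[
\cB=\{\theta\,|\,\dim\Lie_\theta\cY(\rho)<\dim E-k\}.
\]
On $\Omega^*$, the space $\Lie_\theta\cW$ lies in $E\cap\ker d\rho$, which has dimension $\dim E-k$. Equality therefore holds off $\cB$.

For $c\in\R^2$, let $\theta+c$ be obtained by adding $c$ to the first two components of $b_{L+1}$. These translations preserve the fields $X_{jq}$ and the set $\cR$. Moreover, $\rho[\theta+c]$ and $\rho[\theta]+\varphi^c[\theta]$ differ by a vector independent of $\theta$. Hence $\theta+c\in\cB$ if and only if $[1:c_1:c_2]$ belongs to the algebraic set
\[
\big\{[c_0:c_1:c_2]\in\C{\mathbb P}^2\ \big|\ \dim\Lie_\theta\cY(c_0\rho+\varphi^c)<\dim E-k\big\}.
\]
For $\theta\notin\cR$, this set misses the line $c_0=0$. Every algebraic curve in $\C{\mathbb P}^2$ meets every line, so the set is finite. We have shown that
\begin{equation}\label{eq-finite}
\cB\cap(\theta+\R^2)\text{ is finite for every }\theta\notin\cR .
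\end{equation}
In particular, $\cB$ is null.

Suppose that $\cB\cap\Omega^*$ contains a hypersurface $S$, with unit normal $\nu$. Shrink $S$ so that its projection along the two bias directions has constant rank. The fibers then have positive dimension, so $S\subseteq\cR$ by \eqref{eq-finite}. By (C), small translations $\theta\mapsto\theta+c$ locally preserve $S$ and $\nu$.

By (T), the null set $\cB$ is invariant under the flows of $\cY(\rho)$. By (C), $\nu$ is thus orthogonal to all fields \eqref{eq-YJ}. This means that the $i$-th block of $\Pen[D]^T\nu$ is parallel to $r_i$, for each $i$. Under $\theta\mapsto\theta+c$, this block is constant, while $r_i$ covers an open piece of an affine $2$-plane. Hence the block vanishes, and $D\nu=0$ on $S$. Lemma \ref{lem-hyper} gives $\nu\perp E$.

On the other hand, translations by $E^\perp$ preserve $\ux[\,\cdot\,]$, and therefore $\cB$. So (C) gives $\nu\in E$, a contradiction.
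\end{proof}

\section{Horizontal curves with prescribed losses}\label{sec-curves}

We fix inputs and labels as in Theorem \ref{thm-bracket}. If $k=N$, we enlarge $\cB$ by the analytic set $\{\rank H<N\}$; by Lemma \ref{lem-H}, the bound on the codimension persists. Consider the control system
\begin{equation}\label{eq-control}
\partial_s\theta=-\frac1N\Pen[D]\,\big(\1+J(s)\big)\,r
\end{equation}
on $\Omega^*$. A {\em control} is a smooth, compactly supported function $J$ with values in the block diagonal skew matrices of \eqref{eq-YJ}. For $J=0$, we recover the Euclidean flow. For every control,
\begin{equation}\label{eq-decay}
\partial_sr_i=-\frac1N(\1+J_i)\,r_i,\qquad |r_i(s)|=e^{-s/N}|r_i(0)| .
\end{equation}
Given $\theta_0\in\Omega^*$, let $\cK$ be the cone of all $v\in\R^{QN}$ whose blocks satisfy $|v_i|=\kappa|r_i[\theta_0]|$ for a common $\kappa>0$. Solutions starting at $\theta_0$ remain in
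\[
\cM=\{\theta\in\Omega\cap(\theta_0+E)\,|\,r[\theta]\in\cK\}.
\]
We regard $\kappa$ as a function on $\cM$. It is a submersion, and its level sets have tangent spaces $E\cap\ker d\rho$.

The manifolds $\cM$ are the fibers of the submersion that assigns to $\theta\in\Omega^*$ its component in $E^\perp$ and the ratios $|r_i|/|r_1|$, $i\geq2$. Apply Sard's theorem to the restriction of this map to each stratum of $\cB\cap\Omega^*$. It follows that almost every $\theta_0\in\Omega^*$ has the following two properties, which we assume from now on: $\theta_0\notin\cB$, and $\cB\cap\cM$ is a countable union of submanifolds of codimension at least two in $\cM$.

\subsection{A Chow theorem with decreasing losses}

We call $\theta'$ {\em reachable} from $\theta$ if it is the value at some time $\bar s>0$ of a solution of \eqref{eq-control} starting at $\theta$, with a control supported in $(0,\bar s)$. We call it {\em regularly reachable} if $(J,\bar s)$ belongs to a smooth finite dimensional family whose endpoint map is a submersion into $\cM$. Controls can be concatenated, and the flow of a fixed control is a local diffeomorphism of $\cM$. Hence a point that is reachable from a regularly reachable point is itself regularly reachable.

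\begin{proposition}\label{prp-chow}
Let $\theta_1,\theta_2\in\cM\setminus\cB$ be joined by a smooth path in $\cM$ along which $\kappa$ has negative derivative. Then $\theta_2$ is regularly reachable from $\theta_1$.
\end{proposition}

\begin{proof}
Let $\theta\in\cM\setminus\cB$. By Theorem \ref{thm-bracket}, the fields \eqref{eq-YJ} are bracket generating on the level set of $\kappa$ near $\theta$. The local step of the Chow--Rashevskii theorem \cite[Section 3.2]{abb} provides fields $Y_1,\dots,Y_n$ among them and $t^0\in\R^n$ such that the map
\[
(t_1,\dots,t_n)\mapsto e^{t_nY_n}\circ\cdots\circ e^{t_1Y_1}(\theta)
\]
sends $t^0$ to $\theta$, and is a submersion into the level set at $t^0$.

Choose smooth functions $\chi_1,\dots,\chi_n\geq0$ of integral one, with disjoint supports that lie in this order in $(0,1)$. Let $T=-\frac1N\Pen[D]r$, and let $\Psi(\tau,t)$ be the value at time one of the solution of
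\[
\dot\vartheta=\tau T(\vartheta)+\sum_it_i\chi_iY_i(\vartheta),\qquad\vartheta(0)=\theta .
\]
Then $\Psi(0,\cdot)$ is the map above, and $\kappa(\Psi(\tau,t))=e^{-\tau/N}\kappa(\theta)$. Thus $\Psi$ is a submersion into $\cM$ near $(0,t^0)$, and covers a neighborhood of $\theta$. For $\tau>0$, rescaling time by $\tau$ turns $\vartheta$ into a solution of \eqref{eq-control}. For $\tau<0$, the same holds for $\vartheta$ traversed backwards. Consequently, every point near $\theta$ with smaller $\kappa$ is regularly reachable from $\theta$, and $\theta$ is reachable from every nearby point with larger $\kappa$.

By transversality, a $C^1$-small perturbation with fixed endpoints gives a path $\gamma:[0,1]\to\cM\setminus\cB$ from $\theta_1$ to $\theta_2$ along which $\kappa$ still decreases strictly. The set of $t>0$ for which $\gamma(t)$ is regularly reachable from $\theta_1$ is nonempty by the first local property. It contains its supremum by the second. By the first again, this supremum is $1$.
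\end{proof}

\subsection{Convergence to a prescribed minimizer}

Assume that the Euclidean orbit of $\theta_0$ exists on $[0,s_0]$; the value $s_0=0$ is always allowed. If $k=N$, put $\Sigma_1=\Sigma_0$. If $k=1$, assume that this orbit converges to $\theta_\infty\in\Sigma$, and let $\Sigma_1$ be the component of $\theta_\infty$ in $\Sigma_0$.

\begin{proposition}\label{prp-limit}
For almost every $\theta_*\in\Sigma_1$, there are $s_1>s_0$ and a smooth finite dimensional family of controls $J^\bt$, supported in a common compact subset of $(s_1,\infty)$, with the following properties. The solutions of \eqref{eq-control} starting at $\theta_0$ exist for all $s\geq0$, and converge to points $\Lambda(\bt)\in\Sigma_0$. The map $\Lambda$ is a submersion, and its image contains $\theta_*$.
\end{proposition}

\begin{proof}
For $\vartheta\in\Sigma_0$ and small $v\in\R^{QN}$, let $\cE(\vartheta,v)$ be the image of $\vartheta$ under the time one flow of the field $\Pen[D]v$. Then $r[\cE(\vartheta,v)]=v$, and $\cE$ is a local diffeomorphism into $\theta_0+E$ near $v=0$. The curve $s\mapsto\cE(\vartheta,e^{-s/N}v)$ is a Euclidean orbit converging to $\vartheta$.

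Since $\cB\cap\cM$ is null in $\cM$, Fubini's theorem shows that almost every $\theta_*\in\Sigma_1$ admits arbitrarily small $v\in\cK$ with
\[
\theta_2:=\cE(\theta_*,v)\in\cM\setminus\cB .
\]
The Euclidean orbit of $\theta_0$ is an analytic curve starting outside $\cB$, so it meets $\cB$ at isolated times only. Let $\theta_1\notin\cB$ be its value at a time $s_1>s_0$. We claim that $s_1$ and $v$ can be chosen so that Proposition \ref{prp-chow} applies.

Let $k=N$, and take $v$ so small that $\kappa(\theta_2)<\kappa(\theta_1)$. The set $\{\rank H<N\}$ has codimension at least two, and is invariant under $E^\perp$ and under changes of the output layer. We can thus join the hidden parameters of $\theta_1$ and $\theta_2$, within $\theta_0+E$, by a smooth path on which $\rank H=N$. The level sets of $\kappa$ in $\cK$ are connected products of spheres. We can therefore also join the outputs by a smooth path in $\uy+\cK$ on which $\kappa$ has negative derivative. Write this path as a matrix ${\bf X}(t)\in\R^{Q\times N}$, and let ${\bf W}_0(t)$ interpolate linearly between the matrices $(W_{L+1},b_{L+1})$ of $\theta_1$ and $\theta_2$. The output layer
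\[
{\bf W}={\bf W}_0+({\bf X}-{\bf W}_0H)(H^TH)^{-1}H^T
\]
has the correct endpoints, and satisfies ${\bf W}H={\bf X}$. This gives the required path in $\cM$.

Let $k=1$. In the variable $\kappa=e^{-s/N}$, the Euclidean orbit solves $\partial_\kappa\theta=\Pen[D]\,r[\theta_0]$, which is regular at $\kappa=0$. By uniqueness, $\theta_1=\cE(\theta_\infty,r[\theta_1])$. Choose a smooth path $\vartheta(t)$ in $\Sigma_1$ from $\theta_\infty$ to $\theta_*$. Take $s_1$ so large that $\cE(\vartheta(t),\cdot)$ is defined on the closed ball of radius $|r[\theta_1]|$ for all $t$, and then take $|v|<|r[\theta_1]|$. Join $r[\theta_1]$ to $v$ by a smooth path $v(t)$ whose norm has negative derivative. Then $\cE(\vartheta(t),v(t))$ is the required path.

Hence $\theta_2$ is regularly reachable from $\theta_1$. We use $J=0$ up to time $s_1$, then the corresponding family of controls, and then $J=0$ again. The last stage sends $\cE(\vartheta,v')$ to $\vartheta$. This is a submersion from a neighborhood of $\theta_2$ in $\cM$ to $\Sigma_0$, which proves the claim about $\Lambda$.
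\end{proof}

\section{Construction of the output metric}\label{sec-metric}

It remains to replace the time dependent control by a time independent metric. This is possible because, by \eqref{eq-decay}, the time can be read off from the length of each residual block. For a control $J$ supported in $(0,\infty)$, and a vector $v\neq0$ in the $i$-th block, define
\begin{equation}\label{eq-Ni}
B_i(v)=J_i\Big(N\log\frac{|r_i[\theta_0]|}{|v|}\Big)\,\frac{vv^T}{|v|^2},\qquad B_i(0)=0 .
\end{equation}
This matrix function is smooth, and is supported in a compact spherical shell. For any scalar $\psi$, skew symmetry of $J_i$ shows that $P=\1+\psi B_i(v)$ satisfies
\begin{equation}\label{eq-P}
\det P=1,\qquad P^Tv=v,\qquad PP^Tv=(\1+\psi J_i)\,v ,
\end{equation}
where $J_i$ is evaluated as in \eqref{eq-Ni}.

\subsection{Metrics on the space of all training outputs}

\begin{proof}[Proof of Theorem \ref{thm-narrow}]
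Let $k=1$, and choose $s_0$ with $e^{-s_0/N}|r[\theta_0]|<\epsilon$. For almost every $\theta_*\in\Sigma_1$, Proposition \ref{prp-limit} gives a control whose solution converges to $\theta_*$. Put $G^{-1}=PP^T$, with $P=\1+B_1(\ux-\uy)$. Then $G$ is a smooth metric, and is Euclidean for $|\ux-\uy|\geq\epsilon$. By \eqref{eq-decay} and \eqref{eq-P}, the solution of \eqref{eq-control} solves \eqref{eq-flow}, and has the stated cost.
\end{proof}

\subsection{A single metric on the output layer}

Now the $N$ output curves share one copy of $\R^Q$, and we have to keep them apart.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $k=N$. By Lemma \ref{lem-H}, $\Omega^*$ has full measure. We will use the following consequence of $Q\geq3$. If a smooth map into $\R^Q$ depends on two real variables and on further parameters, and is jointly a submersion, then it has no zero for almost all parameters. Indeed, its zero set has smaller dimension than the parameter space.

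Apply this to $y_i+t\,r_i[\theta_0]-y_j-t'r_j[\theta_0]$ with $i\neq j$ and $t>0$, and with $\theta_0\in\Omega$ as the parameter. For almost every $\theta_0$, we obtain
\begin{equation}\label{eq-segments}
y_i+t\,r_i[\theta_0]\neq y_j+t'\,r_j[\theta_0]\qquad\text{for }i\neq j,\ t>0,\ t'\geq0 .
\end{equation}

Take $\theta_*$, $s_1$ and $J^\bt$ from Proposition \ref{prp-limit}, and let $r_j^\bt(s)$ be the corresponding residuals. Choose a smooth function $\chi$ that vanishes for $s\leq s_1$, takes values in $(0,1]$ for $s>s_1$, and equals $1$ for large $s$. For small skew matrices $\Xi=(\Xi_1,\dots,\Xi_N)$, put
\[
x_j(s)=y_j+e^{\chi(s)\Xi_j}\,r_j^\bt(s),\qquad x_j(\infty)=y_j .
\]
These are the output curves of the control
\[
J_j=e^{\chi\Xi_j}J_j^\bt e^{-\chi\Xi_j}-N\chi'\,\Xi_j ,
\]
which is supported in a fixed compact interval $I\subset[s_1,\infty)$. In the variable $\kappa=e^{-s/N}\in[0,1]$, the curves are smooth, and are affine near both ends. Equation \eqref{eq-control} becomes $\partial_\kappa\theta=\Pen[D]\,\partial_\kappa\ux$ on this compact interval. After we shrink the range of $(\bt,\Xi)$, the solutions therefore exist and have limits $\Lambda(\bt,\Xi)\in\Sigma_0$. The map $\Lambda$ is a smooth submersion onto a neighborhood of $\theta_*$.

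For $s>s_1$, variations of $\Xi_i$ move $x_i(s)$ in all directions tangent to its sphere around $y_i$, and variation of $s$ changes the radius. Neither affects $x_j(s')$ for $j\neq i$. Hence, for almost all $(\bt,\Xi)$,
\begin{equation}\label{eq-disjoint}
x_i(s)\neq x_j(s')\qquad\text{for }i\neq j,\ s_1<s<\infty,\ 0\leq s'\leq\infty .
\end{equation}
This extends to $s\leq s_1$: if $s_1<s'<\infty$, interchange $i$ and $j$, and otherwise use \eqref{eq-segments}. Since $\Lambda$ is a submersion, almost every point near $\theta_*$ is the limit for some parameter satisfying \eqref{eq-disjoint}. Countably many such neighborhoods cover almost all of $\Sigma_0$. Thus almost every point of $\Sigma_0$ is the limit for a control whose output curves are disjoint in this sense.

Fix such a control. The compact arc $x_i(I)$ misses all labels and all other output curves. It lies in the open ball of radius $e^{-s_0/N}|r_i[\theta_0]|$ around $y_i$. Choose smooth functions $\psi_i$ with $\psi_i=1$ on $x_i(I)$, whose supports are compact, pairwise disjoint, and have these same properties. Define
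\[
g(x)^{-1}=P(x)P(x)^T,\qquad P(x)=\1+\sum_{i=1}^N\psi_i(x)\,B_i(x-y_i).
\]
By \eqref{eq-P}, $g$ is a smooth metric with $\det g=1$, and it is Euclidean wherever the theorem requires. On the $i$-th output curve, only the $i$-th summand can contribute. There, $\psi_i=1$ for $s\in I$, and $J_i(s)=0$ for $s\notin I$. Hence
\[
g(x_i(s))^{-1}r_i(s)=\big(\1+J_i(s)\big)\,r_i(s)\qquad\text{for all }s\geq0 .
\]
The solution of \eqref{eq-control} is therefore the orbit of \eqref{eq-flow}, \eqref{eq-product}. It stays in $\Omega$, agrees with the Euclidean orbit on $[0,s_0]$, satisfies \eqref{eq-decay}, and converges to the prescribed point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-test}]
Apply Lemma \ref{lem-H} to all $N+N'$ inputs, and solve for the output layer. This gives a point of $\Sigma$ with exactly the prescribed test outputs. Since $E=\R^K$, Theorem \ref{thm-main} provides limits arbitrarily close to this point.
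\end{proof}

\end{document}
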